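\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dro}{\beta_n^{DRO}}
\newcommand{\adro}{\beta_n^{ADRO}}

\title{A Short Proof that the Adjusted Wasserstein Distributionally Robust Estimator is Asymptotically Unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Xie and Huo that the adjusted Wasserstein distributionally robust (WDRO) estimator is asymptotically normal and unbiased. The proof includes the limit law of the classic WDRO estimator, which they import and which carries most of the difficulty. One elementary inequality shows that, near the true parameter, the worst-case loss agrees up to $O_p(n^{-3/2})$ with the ordinary empirical loss of a single perturbed sample. Taylor's formula and convexity do the rest. The printed theorem omits a local regularity hypothesis of the imported result, and we show by example that it is false unless some such hypothesis is restored. Ours is weaker than the omitted one and holds automatically in the logistic, linear, and Poisson regression models of Xie and Huo.
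\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (WDRO) protects a decision against small displacements of the data \citep{MK18}. In statistical learning, the target is the solution $\beta_*$ of
\[
\min_{\beta\in B}\ \E_{P_*}\big[L(f(X,\beta),Y)\big],
\]
with feature $X\in\Omega\subset\R^d$, response $Y$, hypothesis function $f$, loss $L$, and a compact convex parameter set $B\subset\R^d$. Given $n$ independent observations from $P_*$, the WDRO estimator $\dro$ minimizes the largest expected loss $\Psi_n(\beta)$ over a Wasserstein ball of radius $\tau/\sqrt n$ around the empirical distribution.

The normal limit of $\sqrt n(\dro-\beta_*)$ is in general not centered. \citet{XH24} subtract a plug-in estimate of the bias and obtain an adjusted estimator $\adro$. Their unbiasedness theorem (Theorem 16) says that the limit of $\sqrt n(\adro-\beta_*)$ is centered and has the same covariance. Their proof takes the limit law of $\dro$ from \citet{BMS22} and then controls the derivative of the correction, which involves third derivatives of the loss.

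The limit law is the hard part. Within $O(n^{-1/2})$ of $\beta_*$, the function $\Psi_n$ varies by $O_p(1/n)$. The familiar approximation of $\Psi_n$ by the empirical loss plus a gradient penalty has an error of that same order, so it does not by itself locate the minimizer.

We use a different approximation. Move every observation once along the gradient of the loss at $\beta_*$, and keep this perturbed sample fixed as $\beta$ varies. Proposition~\ref{prop:fixed} implies that its empirical loss is within $O_p(n^{-3/2})$ of $\Psi_n$ in the relevant neighborhood. After that, the problem is one of ordinary convex M-estimation. We need no duality theorem, no worst-case distribution, no derivative of $\Psi_n$, no separate consistency or tightness argument, and no third derivatives. The only limit theorems for sample averages that we use are the classical law of large numbers and central limit theorem.

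One correction to the statement is unavoidable. The moment assumptions printed in \citet{XH24} concern the derivatives of the loss at the single point $\beta_*$, and this is not enough (Proposition~\ref{prop:counter}). We ask that two of those moments be finite locally uniformly in $\beta$, which is less than the imported theorem requires. Remark~\ref{rem:compare} gives the full comparison.

\subsection{Related Work}

The asymptotic distribution of $\dro$ is due to \citet{BMS22}. They pass to the dual problem and determine the second-order term of $\Psi_n$ in the radius (Proposition A1 of their supplement). Two other derivations are known to us. \citet{BDOW21} differentiate the optimizer with respect to the radius at a fixed center and apply the result to the empirical distribution. For the 2-Wasserstein distance they assume sublinear growth of the mixed derivative of the loss, which excludes least squares on $\R^d$. \citet[Section 5.2]{BS23} assume compact support, show that the worst-case perturbation is unique, and differentiate $\Psi_n$ by Danskin's theorem.

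Several of our ingredients are known. A normalized gradient step is the worst case to first order \citep{GCK24,BDOW21}, and \citet{BHJO23} use it as an adversarial attack; see \citet{S26} for higher-order expansions. \citet{SND18} exploit the fact that a quadratic transport penalty dominates a bounded Hessian, and the same mechanism drives Proposition~\ref{prop:fixed}. The convexity argument for minimizers comes from \citet{P91} and \citet{HP93}. Lemma~\ref{lem:lln} is standard \citep[Lemma 4.3]{NM94}. The estimator and Theorem~\ref{thm:adjust} belong to \citet{XH24}. Our contribution is the observation that one perturbation, independent of $\beta$, is accurate to third order, and the short proof that results.

\subsection{Organization of this Paper}

Section~\ref{sec:adjust} recalls the adjustment technique. Section~\ref{sec:wdro} states the key inequality and the limit law of $\dro$. Section~\ref{sec:adro} contains the unbiasedness theorem, and Section~\ref{sec:glm} applies it to the generalized linear model. Section~\ref{sec:disc} concludes. All proofs are in Appendix~\ref{app}, where Sections~\ref{app:lln}--\ref{app:main} form the complete proof of the main theorem.

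\section{Adjustment Technique}\label{sec:adjust}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $\E$ for expectation under $P_*$, and $\Pn$ for the empirical distribution and the average under it. We put $\|\phi\|_n=(\Pn|\phi|^2)^{1/2}$. The arrows $\Rightarrow$ and $\to_p$ denote convergence in distribution and in probability. A quantity defined on events whose probability tends to one may be given any value elsewhere.

The general de-biasing principle is Theorem 3 of \citet{XH24}.

\begin{theorem}[Adjustment Technique]\label{thm:adjust}
Let $\sqrt n(\beta_n-\beta_*)\Rightarrow\N(b,D)$, and let $b_n$ be random functions with $b_n(\beta_n)\to_p b$. Then
\[
\sqrt n\big(\beta_n-n^{-1/2}b_n(\beta_n)-\beta_*\big)\Rightarrow\N(0,D).
\]
The condition on $b_n$ holds if $b_n(\beta_*)\to_p b$ and $b_n$ is differentiable on a fixed neighborhood of $\beta_*$, with $\sup|b_n'|=O_p(1)$ there.
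\end{theorem}

When $b_n$ is built from sample averages, the following lemma gives $b_n(\beta_n)\to_p b$ without differentiating $b_n$.

\begin{lemma}\label{lem:lln}
Let $\theta_0\in\Theta\subset\R^m$. Let $\phi_\theta=\phi(X,Y,\theta)$ be measurable, almost surely continuous in $\theta\in\Theta$, and such that $\E\sup_{\theta\in\Theta}|\phi_\theta|<\infty$. If $\theta_n\in\Theta$ and $\theta_n\to_p\theta_0$, then $\Pn\phi_{\theta_n}\to_p\E\phi_{\theta_0}$. The points $\theta_n$ may depend on the sample.
\end{lemma}

\section{WDRO Problem}\label{sec:wdro}

This section sets up the problem, reduces it to a single perturbed sample, and states the limit law.

\subsection{Problem Formulation}

The response is never perturbed, so we suppress it and write $\ell(x,\beta)=L(f(x,\beta),y)$. The WDRO estimator is any measurable choice of
\[
\dro\in\arg\min_{\beta\in B}\Psi_n(\beta),\qquad
\Psi_n(\beta)=\sup_{P:\,W_2(P,\Pn)\le\rho_n}\E_P[\ell(X,\beta)].
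\]

\begin{assumption}\label{as:ball}
The radius is $\rho_n=\tau/\sqrt n$ with $\tau>0$. The 2-Wasserstein distance $W_2$ is built from the ground distance that equals $|x-x'|$ if $y=y'$ and $\infty$ otherwise. Features are confined to a closed convex set $\Omega$ whose interior $\Omega^\circ$ satisfies $P_*(X\in\Omega^\circ)=1$.
\end{assumption}

Describing a coupling by its displacement $\Delta$, we have
\begin{equation}\label{eq:primal}
\Psi_n(\beta)=\sup_{\pi}\ \E_\pi[\ell(X+\Delta,\beta)],
\end{equation}
where $\pi$ ranges over the laws of $(X,Y,\Delta)$ with $(X,Y)\sim\Pn$, $X+\Delta\in\Omega$, and $\E_\pi|\Delta|^2\le\rho_n^2$.

\begin{assumption}\label{as:loss}
For each $y$, the function $\ell$ is twice continuously differentiable in $(x,\beta)$ and convex in $\beta$. There is a constant $M$ with $|\nabla_x^2\ell|\le M$ for all $x\in\Omega$, $\beta\in B$, and $y$.
\end{assumption}

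As a supremum of convex functions, $\Psi_n$ is convex on $B$. We denote the feature gradient and its Jacobian by
\[
G_\beta=\nabla_x\ell(X,\beta),\qquad J_\beta=\partial G_\beta/\partial\beta,\qquad G=G_{\beta_*},\qquad J=J_{\beta_*}.
\]

\begin{assumption}\label{as:dist}
There is a point $\beta_*$ in the interior of $B$ with the following properties.
\begin{itemize}
\item[a.] The score $\nabla_\beta\ell(X,\beta_*)$ has mean zero and finite covariance matrix $\Sigma$, and $C=\E[\nabla_\beta^2\ell(X,\beta_*)]$ is positive definite.
\item[b.] The number $\sigma=(\E|G|^2)^{1/2}$ is positive and finite.
\item[c.] For some ball $U\subset B$ centered at $\beta_*$, we have $\E\sup_{\beta\in U}\big(|\nabla_\beta^2\ell(X,\beta)|+|J_\beta|^2\big)<\infty$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:compare}
These hypotheses relate to those of \citet{XH24} as follows.
\begin{itemize}
\item Their limit law is stated for $\Omega=\R^d$, and in a remark for a polyhedron on which $X$ has a density. Assumption~\ref{as:ball} covers both cases.
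\item Assumptions~\ref{as:loss}, \ref{as:dist}a and \ref{as:dist}b are theirs. Their continuous bound $M(\beta)$ has a maximum on $B$, and their formula for the bias presupposes $\sigma<\infty$.
\item Assumption~\ref{as:dist}c is not in their list. The theorem they import, however, assumes $\E|X|^2<\infty$ and, for $\beta$ near $\beta_*$,
\[
|J_\beta|\le M'(1+|X|),\qquad
|\nabla_\beta^2\ell(X,\beta)-\nabla_\beta^2\ell(X,\beta_*)|\le\bar\kappa(X)|\beta-\beta_*|,
\]
with $\E\bar\kappa(X)^2<\infty$ \citep[Assumption A2.c and Theorem 1]{BMS22}. These bounds imply Assumption~\ref{as:dist}c. For linear hypothesis functions on $\R^d$, it already follows from the printed assumptions (Lemma~\ref{lem:linear}).
\item We drop their requirements that $|\nabla_x^2\ell|$ be uniformly continuous, that the second-moment matrix of the mixed derivative be positive definite, and that third derivatives exist. Our general theorems do not use $\E|X|^2<\infty$ either.
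\end{itemize}
\end{remark}

By the mean value inequality,
\begin{equation}\label{eq:lip}
|G_\beta-G|\le\bar J\,|\beta-\beta_*|\quad\text{for }\beta\in U,\qquad\text{where }\bar J=\sup_{\beta\in U}|J_\beta|\in L^2(P_*).
\end{equation}
Thus $\sup_U|G_\beta|\in L^2(P_*)$, and we may differentiate under the expectation in the definition
\[
H=\tau\,\nabla_\beta\sqrt{\E|G_\beta|^2}\,\Big|_{\beta=\beta_*}=\frac{\tau}{\sigma}\,\E[J^\top G].
\]

\subsection{Asymptotic Distribution of the WDRO Estimator}

The key inequality is deterministic. Let $\Pi$ be the Euclidean projection onto $\Omega$.

\begin{proposition}[A Single Perturbation Suffices]\label{prop:fixed}
Let Assumptions~\ref{as:ball} and \ref{as:loss} hold. Let $t>0$ satisfy $Mt\le1/2$, and suppose that $S=\Pi(X+tG)-X$ has $\|S\|_n=\rho_n$. Then, for every $\beta\in B$,
\[
0\le\Psi_n(\beta)-\Pn\ell(X+S,\beta)\le t\,\big(M\rho_n+\|G_\beta-G\|_n\big)^2 .
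\]
\end{proposition}

When $\Omega=\R^d$, we simply have $t=\rho_n/\|G\|_n$ and $S=tG$. For $\beta$ within $O(n^{-1/2})$ of $\beta_*$, both $t$ and the bracket are of order $n^{-1/2}$. The error is therefore negligible against $1/n$, and a Taylor expansion of $\Pn\ell(X+S,\beta)$ gives the following theorem.

\begin{theorem}[Limit Law]\label{thm:dro}
Put $\xi_n=\sqrt n\,\Pn\nabla_\beta\ell(X,\beta_*)$ and $D=C^{-1}\Sigma C^{-1}$. Under Assumptions~\ref{as:ball}--\ref{as:dist},
\[
\sqrt n(\dro-\beta_*)=-C^{-1}(\xi_n+H)+o_p(1)\ \Rightarrow\ \N(-C^{-1}H,D).
\]
\end{theorem}

\section{Adjusted WDRO Estimator}\label{sec:adro}

\subsection{Definition and Existence}

The correction replaces $C$ and $H$ by their sample versions
\[
C_n(\beta)=\Pn\nabla_\beta^2\ell(X,\beta),\qquad
H_n(\beta)=\tau\,\nabla_\beta\|G_\beta\|_n=\tau\,\frac{\Pn[J_\beta^\top G_\beta]}{\|G_\beta\|_n}.
\]

\begin{definition}[\citealp{XH24}]\label{def:adro}
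The adjusted WDRO estimator is
\[
\adro=\dro+n^{-1/2}\,C_n(\dro)^{-1}H_n(\dro).
\]
It exists when $C_n(\beta)$ is invertible and $\|G_\beta\|_n>0$ at $\beta=\dro$.
\end{definition}

\subsection{Asymptotic Unbiasedness}

We now state the main theorem. Existence is part of its conclusion.

\begin{theorem}[Unbiasedness]\label{thm:main}
Under Assumptions~\ref{as:ball}--\ref{as:dist}, the estimator $\adro$ exists with probability tending to one, and
\[
\sqrt n(\adro-\beta_*)=-C^{-1}\xi_n+o_p(1)\ \Rightarrow\ \N(0,D).
\]
\end{theorem}

The adjustment thus lowers the second moment of the limit law from $\operatorname{tr}D+|C^{-1}H|^2$ to $\operatorname{tr}D$.

The next proposition shows that Assumption~\ref{as:dist}c cannot simply be deleted. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Pointwise Moments Are Not Enough]\label{prop:counter}
There are an infinitely differentiable loss and a distribution on $\Omega=\R$ that satisfy every hypothesis printed in Theorems 9 and 16 of \citet{XH24}, and for which $D=6$ but $\sqrt n(\dro-\beta_*)\to_p0$ and $\sqrt n(\adro-\beta_*)\to_p0$.
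\end{proposition}

\section{Adjusted WDRO in the Generalized Linear Model}\label{sec:glm}

In this section $f(x,\beta)=x^\top\beta$, and primes denote derivatives of $L(z,y)$ in $z$.

\begin{lemma}\label{lem:linear}
Suppose that Assumptions~\ref{as:loss} and \ref{as:dist}b hold and $\E|X|^2<\infty$. If $\Omega=\R^d$, or more generally if $L''(x^\top\beta,y)$ is bounded over $x\in\Omega$, $\beta\in B$, and $y$, then Assumption~\ref{as:dist}c holds.
\end{lemma}

\citet{XH24} treat the three correctly specified models below. In each of them, $w=L''$ does not depend on $y$.
\begin{center}
\begin{tabular}{lllll}
\hline
Model & $L(z,y)$ & $w(z)$ & $\nu^2$ & $\Omega$\\
\hline
Logistic & $\log(1+e^{-yz})$ & $e^z/(1+e^z)^2$ & $1$ & $\R^d$\\
Poisson & $e^z-yz$ & $e^z$ & $1$ & compact\\
Linear & $(z-y)^2/2$ & $1$ & noise variance, in $(0,\infty)$ & $\R^d$\\
\hline
\end{tabular}
\end{center}
For these models they use a simplified correction, which our argument also covers.

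\begin{proposition}\label{prop:glm}
In any of the three models, let Assumption~\ref{as:ball} hold, let $\beta_*\neq0$ be interior to $B$, and let $\E[XX^\top]$ be finite and positive definite. Then Theorem~\ref{thm:main} applies, with $C=\E[w(X^\top\beta_*)XX^\top]$ and $D=\nu^2C^{-1}$. Its conclusion remains true if $H_n(\beta)$ is replaced by $\tau\nu\sqrt{\Pn w(X^\top\beta)}\;\beta/|\beta|$.
\end{proposition}

\section{Discussion}\label{sec:disc}

At radius $\tau/\sqrt n$, the adversary gains nothing, to the order that matters, by reacting to the parameter. The WDRO estimator therefore behaves like the empirical risk minimizer of one shifted sample. The shift adds $H/\sqrt n$ to the average score, and the adjustment is the Newton step that removes this term. The proof of Proposition~\ref{prop:fixed} uses the inner product of $L^2$, so it is tied to the Euclidean 2-Wasserstein setting of \citet{XH24}. We make no claim about the other norms or the confidence regions studied by \citet{BMS22}.

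\appendix
\section{Proof}\label{app}

\subsection{Proof of Theorem~\ref{thm:adjust}}

The first claim is Slutsky's lemma. For the second, the mean value inequality gives $|b_n(\beta_n)-b_n(\beta_*)|\le O_p(1)\,|\beta_n-\beta_*|\to_p0$. This is the argument of \citet{XH24}. \qed

\subsection{Proof of Lemma~\ref{lem:lln}}\label{app:lln}

Let $\omega_\delta$ be the supremum of $|\phi_\theta-\phi_{\theta_0}|$ over $\theta\in\Theta$ with $|\theta-\theta_0|<\delta$. For fixed $\delta>0$, with probability tending to one,
\[
|\Pn\phi_{\theta_n}-\E\phi_{\theta_0}|\le\Pn\omega_\delta+|\Pn\phi_{\theta_0}-\E\phi_{\theta_0}|.
\]
The right side tends to $\E\omega_\delta$ by the law of large numbers, and $\E\omega_\delta\to0$ as $\delta\downarrow0$ by dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

The lower bound holds because $\Delta=S$ is feasible in \eqref{eq:primal}. For the upper bound, take any feasible $\pi$, work in $L^2(\pi)$, and put
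\[
r=\|\Delta-S\|,\qquad e=M\rho_n+\|G_\beta-G\|_n .
\]
The point $X+S$ is the projection of $X+tG$ onto a convex set containing $X+\Delta$, so $(tG-S)^\top(\Delta-S)\le0$. Since $\|\Delta\|\le\rho_n=\|S\|$, it follows that
\[
t\,\langle G,\Delta-S\rangle\le\langle S,\Delta-S\rangle=\tfrac12\big(\|\Delta\|^2-\|S\|^2-r^2\big)\le-\tfrac12r^2 .
\]
The Hessian bound gives $\|\nabla_x\ell(X+S,\beta)-G\|\le e$. Taylor's formula around the perturbed point $X+S$ and the Cauchy--Schwarz inequality now yield
\[
\E_\pi\big[\ell(X+\Delta,\beta)-\ell(X+S,\beta)\big]
\le\langle G,\Delta-S\rangle+er+\frac M2r^2
\le er-\frac{r^2}{4t}\le te^2 .
\]
Take the supremum over $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:dro}}

\paragraph{Step 1: the step size.}
Put $V_t=(\Pi(X+tG)-X)/t$ for $t>0$ and $V_0=G$. (If $\Omega=\R^d$, then $V_t=G$, and this step reduces to setting $t_n=\rho_n/\|G\|_n$.) Since $\Pi$ is 1-Lipschitz, $|V_t|\le|G|$. If $X\in\Omega^\circ$, then $V_t=G$ for small $t$, so $V_t$ is continuous in $t\ge0$. By Lemma~\ref{lem:lln}, $\|V_t\|_n\to_p\sigma$ along any sequence $t\to_p0$.

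The continuous function $t\mapsto t\|V_t\|_n$ vanishes at $0$ and equals $(2+o_p(1))\rho_n$ at $2\rho_n/\sigma$. With probability tending to one, it therefore first reaches $\rho_n$ at some $t_n\in(0,2\rho_n/\sigma]$. Write $V=V_{t_n}$. Then Proposition~\ref{prop:fixed} applies to $S=t_nV$ for large $n$, and
\begin{equation}\label{eq:step}
\sqrt n\,t_n=\tau/\|V\|_n\to_p\tau/\sigma .
\end{equation}

\paragraph{Step 2: Taylor expansion.}
Let $u_n=O_p(1)$ be any random sequence and put $\beta_n=\beta_*+u_n/\sqrt n$, which lies in $U$ with probability tending to one. By \eqref{eq:lip}, $\|G_{\beta_n}-G\|_n=O_p(n^{-1/2})$. Hence Proposition~\ref{prop:fixed} gives
\[
n\Psi_n(\beta_n)=n\,\Pn\ell(X+t_nV,\beta_n)+O_p(n^{-1/2}).
\]
We expand first in $x$ and then in $\beta$. For some $s_n\in[0,t_n]$ and some $\beta_n',\beta_n''$ between $\beta_*$ and $\beta_n$,
\begin{align*}
n\,\Pn\ell(X+t_nV,\beta_n)
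&=n\,\Pn\ell(X,\beta_n)+nt_n\Pn[V^\top G_{\beta_n}]
+\tfrac12nt_n^2\,\Pn\big[V^\top\nabla_x^2\ell(X+s_nV,\beta_n)V\big],\\
n\,\Pn\ell(X,\beta_n)
&=n\,\Pn\ell(X,\beta_*)+u_n^\top\xi_n+\tfrac12u_n^\top\,\Pn\big[\nabla_\beta^2\ell(X,\beta_n')\big]\,u_n,\\
nt_n\Pn[V^\top G_{\beta_n}]
&=nt_n\Pn[V^\top G]+\sqrt n\,t_n\,u_n^\top\,\Pn\big[J_{\beta_n''}^\top V\big].
\end{align*}
Apply Lemma~\ref{lem:lln} to the last average in each line, with $\Theta=\{(\beta,s,t):\beta\in U,\ 0\le s\le t\}$ and $\theta_0=(\beta_*,0,0)$. The integrable envelopes are $M|G|^2$, $\sup_U|\nabla_\beta^2\ell(X,\beta)|$ and $\bar J|G|$. The limits are $\E[G^\top\nabla_x^2\ell(X,\beta_*)G]$, $C$ and $\E[J^\top G]$. Together with \eqref{eq:step}, this gives
\begin{equation}\label{eq:quad}
n\Psi_n(\beta_*+u_n/\sqrt n)=K_n+u_n^\top(\xi_n+H)+\tfrac12u_n^\top Cu_n+o_p(1),
\end{equation}
where
\[
K_n=n\,\Pn\ell(X,\beta_*)+nt_n\Pn[V^\top G]+\frac{\tau^2}{2\sigma^2}\,\E[G^\top\nabla_x^2\ell(X,\beta_*)G]
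\]
does not depend on the choice of $u_n$.

\paragraph{Step 3: convexity.}
Let $a_n=-C^{-1}(\xi_n+H)$. By the central limit theorem, $a_n\Rightarrow\N(-C^{-1}H,D)$, so $a_n=O_p(1)$. Put
\[
\hat u_n=\sqrt n(\dro-\beta_*),\qquad u_n=a_n+\frac{\hat u_n-a_n}{\max\{1,|\hat u_n-a_n|\}} .
\]
Then $u_n=O_p(1)$, and $u_n$ lies on the segment from $a_n$ to $\hat u_n$. With probability tending to one, $\beta_*+a_n/\sqrt n\in B$. Since $\Psi_n$ is convex and $\dro$ minimizes it over $B$, we then have
\[
0\ge n\Psi_n(\beta_*+u_n/\sqrt n)-n\Psi_n(\beta_*+a_n/\sqrt n)=\tfrac12(u_n-a_n)^\top C(u_n-a_n)+o_p(1),
\]
where the equality is \eqref{eq:quad} applied to $u_n$ and to $a_n$. As $C$ is positive definite, $\min\{1,|\hat u_n-a_n|\}=|u_n-a_n|\to_p0$. Hence $\hat u_n=a_n+o_p(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Theorem~\ref{thm:dro} gives $\dro\to_p\beta_*$. Assumption~\ref{as:dist}c and \eqref{eq:lip} supply the envelopes for Lemma~\ref{lem:lln} on $U$, so at $\beta=\dro$ we have
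\[
C_n(\beta)\to_pC,\qquad \Pn[J_\beta^\top G_\beta]\to_p\E[J^\top G],\qquad\|G_\beta\|_n\to_p\sigma .
\]
Since $C$ is invertible and $\sigma>0$, the estimator exists with probability tending to one, and $C_n(\dro)^{-1}H_n(\dro)\to_pC^{-1}H$. Adding this to the expansion in Theorem~\ref{thm:dro} leaves $-C^{-1}\xi_n+o_p(1)$, which converges in distribution to $\N(0,D)$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Take $B=[1/2,3/2]$ and $\beta_*=1$, and write $v=\beta-1$. Let $Y=0$ and
\[
P_*(X=k)=P_*(X=-k)=2^{-k-1}\qquad(k=1,2,\dots),
\]
so that $\E X=0$ and $\E X^2=6$. Let $\chi\ge0$ be smooth, supported in $[-1/3,1/3]$, and equal to $1$ near $0$. Let $\psi$ be smooth and convex, zero near $0$, with $(|z|-1)_+\le\psi(z)\le|z|$. A mollification of $(|z|-1/2)_+$ has these properties. Take $L(z,y)=z$ and
\[
f(x,\beta)=\ell(x,\beta)=\tfrac12(x-v)^2+\sum_{k\ge1}\chi(|x|-k)\,4^{-k}\psi(4^kv).
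\]

We check the printed hypotheses. Locally at most one summand is nonzero, so $\ell$ is smooth, and it is convex in $\beta$. Since $0\le4^{-k}\psi(4^kv)\le|v|$, the second and third derivatives in $x$ are bounded on $\R\times B$. In particular, $|\nabla_x^2\ell|$ is uniformly continuous in $x$ and bounded by some $M$. On the support of $X$,
\[
G_\beta=X-v,\qquad J_\beta=-1,\qquad\nabla_\beta\ell(X,1)=-X,\qquad\nabla_\beta^2\ell(X,1)=1 .
\]
Thus the moment and nondegeneracy conditions hold, with $C=1$ and $D=6$. Moreover, $C_n(\beta)\ge1$ and $\|G_\beta\|_n\ge1/2$ on $B$, so $\adro$ always exists.

Taylor's formula in \eqref{eq:primal} gives
\[
\big|\Psi_n(\beta)-\Pn\ell(X,\beta)-\rho_n\|G_\beta\|_n\big|\le M\rho_n^2/2 .
\]
Here one direction is the Cauchy--Schwarz inequality, and the other uses $\Delta=\rho_nG_\beta/\|G_\beta\|_n$. Therefore
\[
\Psi_n(1+v)-\Psi_n(1)\ge\Pn\big(|v|-4^{-|X|}\big)_+-v\,\Pn X-\rho_n|v|-M\rho_n^2 .
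\]
Fix $\varepsilon>0$ and take $v=\pm\varepsilon/\sqrt n$. Let $N_n$ count the observations with $4^{-|X_i|}\le|v|/2$. Then
\[
n\big(\Psi_n(1+v)-\Psi_n(1)\big)\ge\frac{\varepsilon N_n}{2\sqrt n}-O_p(1).
\]
Since $P_*(|X|\ge k)=2^{1-k}$, we have $P_*(4^{-|X|}\le z)\ge\sqrt z$ for $0<z<1$. For large $n$, the binomial variable $N_n$ thus has mean at least $\sqrt{\varepsilon/2}\;n^{3/4}$, and $N_n/\sqrt n\to_p\infty$ by Chebyshev's inequality.

With probability tending to one, $\Psi_n$ is therefore larger at both points $1\pm\varepsilon/\sqrt n$ than at $1$, and convexity places $\dro$ between them. As $\varepsilon$ is arbitrary, $\sqrt n(\dro-1)\to_p0$. Finally, $|C_n(\beta)^{-1}H_n(\beta)|\le2\tau|\beta-1-\Pn X|$, which tends to zero in probability at $\beta=\dro$. Hence $\sqrt n(\adro-1)\to_p0$ as well. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

We have $G=L'(X^\top\beta_*,Y)\beta_*$, so $\sigma>0$ forces $\beta_*\ne0$. If $\Omega=\R^d$, then $x^\top\beta_*$ takes every real value, and the Hessian bound gives $|L''|\le M/|\beta_*|^2$ everywhere. In either case $|L''(x^\top\beta,y)|\le K$ on $\Omega\times B$ for a constant $K$. From $\nabla_\beta^2\ell=L''XX^\top$ and $J_\beta=L'I+L''\beta X^\top$ we get
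\[
|\nabla_\beta^2\ell(X,\beta)|\le K|X|^2,\qquad
|J_\beta|\le|G|/|\beta_*|+K|X|\big(|\beta-\beta_*|+|\beta|\big).
\]
Since $B$ is bounded and $X,G\in L^2(P_*)$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:glm}}

In each model, $w(x^\top\beta)$ is positive and bounded on $\Omega\times B$, which gives Assumption~\ref{as:loss}. Evaluated at $z=X^\top\beta_*$, the derivative $L'$ satisfies $\E[L'\mid X]=0$ and $\E[(L')^2\mid X]=\nu^2w$. Hence the score $L'X$ is centered, $C=\E[wXX^\top]$ is positive definite, $\Sigma=\nu^2C$, and $\sigma^2=\nu^2|\beta_*|^2\,\E w\in(0,\infty)$. With Lemma~\ref{lem:linear}, this verifies Assumption~\ref{as:dist}. Next,
\[
\E[J^\top G]=\E[(L')^2]\,\beta_*+|\beta_*|^2\,\E[wL'X]=\nu^2\,\E[w]\,\beta_*,
\]
so $H=\tau\nu\sqrt{\E w}\;\beta_*/|\beta_*|$. By Lemma~\ref{lem:lln}, the simplified $H_n(\dro)$ converges to $H$ in probability. This is the only property of $H_n$ needed in Section~\ref{app:main}. \qed

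\end{document}
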